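# The Exact Frontier between KV-Cache Quantization and Linear Attention: From Transport Inequalities to Optimal Top-K Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized attention writes each token to one slot and reads every slot, whereas linear attention reads and writes densely. Sparse soft addressing, as in RAM-Net, connects the two, but its published approximation guarantee is local and omits Top-$K$ truncation. We determine the exact exponential trade-off between the numbers of slots read and written by any nonnegative addressed memory that reproduces softmax attention on all contexts. The frontier has a closed form at every ratio of inverse temperature $\beta$ to dimension $d$. Its lower bound is non-asymptotic and allows arbitrary address decoders and arbitrarily many slots. At the standard scale $\beta=\sqrt d$, the optimal Top-$K$ budget is $e^{(2+o(1))\sqrt d}$. For each write width $e^{\kappa\beta}$ with $0<\kappa<2$, we also find the exact number of address bits per coordinate. Finally, on arbitrary bounded domains, the product of the two widths is bounded below by the query–key phase-space volume.

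## 1 Introduction

A fixed-size attention state can be accessed in very different ways. Vector-quantized attention updates one slot per token and scores the whole codebook for each query (Lingle, 2024). Linear attention updates and reads all of its features (Katharopoulos et al., 2020; Choromanski et al., 2021). RAM-Net keeps only its Top-$K$ addresses on both sides (Xiao et al., 2026a).

Xiao et al. (2026b) connected these mechanisms through the overlap of read and write addresses. They proved that, for a circular codebook without truncation, the overlap approximates the softmax kernel as the scaled inputs tend to zero. In their stage-wise measurements, however, Top-$K$ truncation causes the largest increase in attention error. This leaves the basic quantitative question open: how many slots must a token touch if the addresses are designed as well as possible?

We answer this question for all nonnegative address maps. For unit queries and keys, the achievable read and write exponents are bounded by one explicit curve that depends only on $\beta/d$ (Theorem 1). Its ends correspond to key quantization and query quantization, and its midpoint gives the optimal Top-$K$ budget (Theorem 3). At low temperature the curve approaches an uncertainty principle, which we prove in every dimension (Theorem 2).

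At the standard attention scale we also determine the optimal number of slots (Theorem 4). As the write width $e^{\kappa\beta}$ grows, the address length per coordinate falls along an explicit curve and reaches zero at $\kappa=2$. Below this threshold, every accurate memory needs exponentially many slots in $d$, as a quantizer does.

The lower bounds cannot come from rank, because the number of slots is unrestricted. They come from the fact that a slot matches every query that reads it with every key that writes it. We measure the cost of these unwanted matches by optimal transport and control it with a hypercontractive inequality that carries a transport term.

## 2 Background

Let $q,k\in S^{d-1}$. Softmax attention averages the values $\mathbf v_j$ with weights proportional to $e^{\beta q\cdot k_j}$. Scaled dot-product attention on RMS-normalized vectors has $\beta=\sqrt d$. We write $\theta=\beta/d$ and use natural logarithms.

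### 2.1 Addressed Memories: Nonnegative Overlap Predictor

A **memory** with $N$ slots is a pair of Borel maps $r,w:S^{d-1}\to[0,\infty)^N$. Slot $i$ stores the mass $m_i=\sum_jw_i(k_j)$ and the mean $\mathbf s_i=\sum_jw_i(k_j)\mathbf v_j/m_i$, with $\mathbf s_i=0$ if the slot is empty. The mass-aware readout of Xiao et al. (2026b) is

$$
\frac{\sum_ir_i(q)m_i\mathbf s_i}{\sum_ir_i(q)m_i}
=\frac{\sum_j\langle r(q),w(k_j)\rangle\mathbf v_j}{\sum_j\langle r(q),w(k_j)\rangle}.
$$

The **read width** and **write width** are

$$
K_r=\max_q|\operatorname{supp}r(q)|,\qquad K_w=\max_k|\operatorname{supp}w(k)|.
$$

Quantized keys give $K_w=1$, dense positive features give $K_r=K_w=N$, and Top-$K$ addressing gives $K_r,K_w\le K$.

### 2.2 Accuracy: Uniform Matching of the Softmax Kernel

A memory is **$C$-accurate** if

$$
e^{\beta q\cdot k}\le\langle r(q),w(k)\rangle\le Ce^{\beta q\cdot k}\qquad\text{for all }q,k.\tag{1}
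$$

Every attention weight is then correct within a factor $C$, at every context length.

Conversely, output error at most $\varepsilon<1/2$ on all contexts with values in $\{0,1\}$ forces (1), after rescaling the reads, with $C$ depending only on $\varepsilon$. Appendix A.1 proves this. Under multiplicative accuracy of the attention weights, it also extends our lower bounds to RAM-Net's original readout and to the mass-aware readout with forgetting.

## 3 The Frontier between Discrete Codes and Continuous Features

Sec. 3.1 determines the achievable widths on the sphere. Sec. 3.2 gives their low-temperature form on general domains. Complete proofs are in Appendix A.

### 3.1 Exact Read and Write Exponents via Optimal Transport

Define the curve

$$
\mathcal F_\theta=\{(x,y)\in(0,\infty)^2:\ e^{x+y}=2\theta(\coth x+\coth y)\}.
$$

For a point on it, put $\ell=(\coth x+\coth y)^{-1}$ and

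$$
R_r=\log\cosh x+\ell,\qquad R_w=\log\cosh y+\ell,\qquad
\alpha_1=\ell\coth x,\qquad\alpha_2=\ell\coth y.
$$

**Theorem 1 (Read–write frontier).** *Let $(x,y)\in\mathcal F_\theta$.*

*(a) In every dimension, every $C$-accurate memory with $\beta=\theta d$ satisfies*

$$
\alpha_1\log K_r+\alpha_2\log K_w\ \ge\ d(\alpha_1R_r+\alpha_2R_w)-\frac{6\beta}{\sqrt d}-\log C.\tag{2}
$$

*(b) For fixed $\theta,x,y$ and $d\to\infty$, there are $(1+o(1))$-accurate memories with*

$$
K_r\le e^{dR_r+o(d)},\qquad K_w\le e^{dR_w+o(d)},\qquad N\le e^{O(d)}.
$$

The function $e^{x+y}/(\coth x+\coth y)$ increases in both variables, so each real value of $R_r-R_w$ occurs at exactly one point of $\mathcal F_\theta$. Given a pair of exponents, apply (2) at the point with the same difference. It follows that **a pair of exponents is achievable if and only if it dominates some $(R_r,R_w)$.**

*Proof sketch.* Draw a query and a key with correlation $e^{-x-y}$, and draw a slot in proportion to its share of their overlap. The log-widths bound the entropy of this slot given the query or given the key. The upper bound in (1) also applies when the slot's queries and keys are paired as badly as possible. That pairing turns the entropy bounds into a transport problem, whose optimum we prove to be Gaussian. For (b), we split an exact Gaussian feature expansion into thin cells and sample each cell at its own rate. ∎

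### 3.2 An Uncertainty Principle via Heat Flow

**Theorem 2 (Phase-space bound).** *Let $\mathcal Q,\mathcal K\subset\mathbb R^d$ be bounded Borel sets. Every memory satisfying (1) on $\mathcal Q\times\mathcal K$ obeys*

$$
K_rK_w\ \ge\ \frac{\beta^d\operatorname{vol}(\mathcal Q)\operatorname{vol}(\mathcal K)}{C^2(2\pi)^d}.
$$

*No smaller constant can replace $2\pi$ in all dimensions.*

*Proof sketch.* After division by $e^{\beta q\cdot k}$, each slot is dominated by a weighted heat kernel. Its $L^2$ norm bounds the slot's contribution by the geometric mean of its read and write volumes. We sum over slots. ∎

Write $\mathcal V$ for the right side. A key quantizer must read at least $\mathcal V$ slots, and dense positive attention needs at least $\sqrt{\mathcal V}$ features. A Top-$K$ memory still needs $K\ge\sqrt{\mathcal V}$, however large its state is.

## 4 Top-K Budgets and Slot Counts

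### 4.1 The Optimal Top-K Budget

Let $x>0$ solve $e^{2x}\tanh x=4\theta$, and set

$$
R(\theta)=\log\cosh x+\tfrac12\tanh x.
$$

Then $R(\theta)=2\theta+O(\theta^2)$ as $\theta\to0$, and $R(\theta)=\frac12\log(e\theta)+o(1)$ as $\theta\to\infty$.

**Theorem 3 (Top-$K$ budget).** *Fix $C>1$, and let $d\to\infty$ with $\beta=O(d)$. The least $K$ for which some $C$-accurate memory has $K_r,K_w\le K$ satisfies*

$$
\log K=dR(\beta/d)+O\big(\sqrt{\beta\log d}+\log d\big).
$$

*In particular, $K=e^{(2+o(1))\sqrt d}$ when $\beta=\sqrt d$.*

The lower bound is effective at practical sizes. For $d=128$ and $\beta=\sqrt{128}$ we have $dR(\theta)\approx17.64$, so (2) gives $K>10^5/C$. No Top-32 decoder is even $3000$-accurate on this sphere.

### 4.2 From Quantization to Linear Attention

For $0<\kappa<2$, define

$$
\nu(\kappa)=\begin{cases}\sqrt{1+\kappa^{-2}},&\kappa\le1,\\[2pt] \sqrt{2/\kappa},&\kappa\ge1.\end{cases}
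$$

**Theorem 4 (Slots and reads at a given write width).** *Fix $C>1$ and $0<\kappa<2$. Suppose $\log d=o(\beta)$ and $\beta=o(d)$. Every sequence of $C$-accurate memories with $K_w\le e^{(\kappa+o(1))\beta}$ has*

$$
N\ge\big(\nu(\kappa)-o(1)\big)^d,\qquad K_r\ge\Big(\frac1\kappa+\frac\kappa4-o(1)\Big)^d.
$$

*One sequence of $(1+o(1))$-accurate memories with this write width attains both bounds.*

The limiting rates, in bits per coordinate, are as follows.

| $\kappa$ | 0.25 | 0.5 | 1 | 1.5 | $\to2$ |
|---|---|---|---|---|---|
| $d^{-1}\log_2N$ | 2.04 | 1.16 | 0.50 | 0.21 | 0 |
| $d^{-1}\log_2K_r$ | 2.02 | 1.09 | 0.32 | 0.06 | 0 |

For small $\kappa$, saving one address bit per coordinate requires roughly squaring the write width.

## 5 Related Work

### 5.1 Approximating Attention with Bounded State

The local theorem of Xiao et al. (2026b) is our starting point. Opazo (2026) proves exponential feature-rank bounds for nonnegative kernel attention, and Sui et al. (2026) study the approximation rank of a given attention matrix. Liberty et al. (2026) and Chen et al. (2026) give nearly tight sizes for context-dependent summaries. These works bound total size, which does not bound the widths when slots are unlimited.

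Our construction starts from an asymmetric form of the positive feature identity of Choromanski et al. (2021). Its slots resemble the spherical filters used in near-neighbor search, where hypercontractivity gives time–space trade-offs in powers of the dataset size (Andoni et al., 2017). Here the widths are independent of context length, and every pair must receive the correct weight.

### 5.2 Common Information and Transport Inequalities

The worst-coupling argument in Lemma 1 adapts an idea of Yu and Tan (2020). Yu (2026) combined that idea with a transport inequality to determine exact common information and exact channel synthesis for Gaussian sources. This is the closest earlier work in technique.

In those problems, the two sources are independent given the common variable. In ours, the query and key remain correlated given the slot, and at low temperature the correlation is negative. Lemma 3 handles both signs. Its proof uses the semigroup method of Gross (1975), the exponential weights of Davies (1987), and Hopf–Lax evolution as in Bobkov et al. (2001). The heat estimate behind Theorem 2 is the classical integrated maximum principle (Grigor'yan, 1994).

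## 6 Conclusion and Limitations

We have determined the read–write frontier of nonnegative addressed memories for softmax attention, and the optimal slot count below the write threshold at the standard scale.

The results concern worst-case inputs, nonnegative weights and tokenwise addresses. They do not exclude good performance on trained input distributions. Our constructions use the mass-aware readout and random codebooks, and we count slot accesses without counting the cost of computing addresses. The optimal slot count at fixed $\beta/d>0$ remains open.

## A Additional Proofs and Analysis

Let $\gamma=\mathcal N(0,I_d)$. Let $\gamma_\rho$ be the jointly Gaussian law of two standard vectors with cross-covariance $\rho I_d$. We write $D$ for relative entropy and use the following standard facts.

- **Talagrand (1996).** $W_2^2(P,\gamma)\le2D(P\|\gamma)$.
- **Gross (1975).** $D(P\|\gamma)\le\frac12\mathbb E_P|\nabla\log(dP/d\gamma)|^2$.
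- **Nelson (1973).** $\mathbb E_{\gamma_\rho}[F(X)G(Y)]\le\|F\|_{p_1}\|G\|_{p_2}$ if $p_1,p_2\ge1$ and $(p_1-1)(p_2-1)\ge\rho^2$.
- **Variational formula.** $D(P\|P')\ge\mathbb E_Pf-\log\mathbb E_{P'}e^f$.
- **Hopf–Lax evolution.** For bounded Lipschitz $\phi$, the function $Q_t\phi(y)=\inf_x\{\phi(x)+|x-y|^2/(4t)\}$ is bounded and Lipschitz in $(t,y)$. It solves $\partial_tQ_t\phi+|\nabla Q_t\phi|^2=0$ almost everywhere.
- **Kantorovich duality.** Over such $\phi$, $\sup_\phi(\mathbb E_{P_2}Q_t\phi-\mathbb E_{P_1}\phi)=W_2^2(P_1,P_2)/(4t)$.

### A.1 From Attention Accuracy to Kernel Accuracy

Fix a reference key $k_0$. None of the following reductions increases $N$, $K_r$ or $K_w$.

**Additive error.** Suppose the mass-aware output is defined and has error at most $\varepsilon<1/2$ on all contexts with values in $\{0,1\}$. Take $n$ copies of $(k,1)$ and $n_0$ copies of $(k_0,0)$, with $n/n_0\to e^{\beta q\cdot(k_0-k)}$. The softmax output tends to $1/2$. Hence, with $\lambda=(1+2\varepsilon)/(1-2\varepsilon)$,

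$$
\lambda^{-1}\le\frac{\langle r(q),w(k)\rangle e^{-\beta q\cdot k}}{\langle r(q),w(k_0)\rangle e^{-\beta q\cdot k_0}}\le\lambda.
$$

Rescaling $r(q)$ gives (1) with $C=\lambda^2$.

**Original readout.** Suppose $\sum_ir_i(q)\mathbf s_i$ reproduces every attention weight within a factor $\lambda$. With one copy of $k$ and $n$ copies of $k_0$, the weight of $k$ is $\sum_ir_i(q)w_i(k)/(w_i(k)+nw_i(k_0))$. Its softmax weight is asymptotic to $e^{\beta q\cdot(k-k_0)}/n$. So slots with $w_i(k_0)=0$ contribute nothing and can be deleted. Letting $n\to\infty$ shows that the reads $\lambda e^{\beta q\cdot k_0}r_i(q)/w_i(k_0)$ give a $\lambda^2$-accurate memory.

**Forgetting.** Suppose that writing $k_0$ first multiplies $m_i$ by a gate $g_i\ge0$. On the context $(k,k_0)$, the two mass-aware weights have ratio $\sum_ir_i(q)g_iw_i(k)/\langle r(q),w(k_0)\rangle$. If both weights are always correct within a factor $\lambda$, rescaling $r_i(q)g_i$ gives a $\lambda^4$-accurate memory.

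### A.2 From Widths to Transport

Let $(X,Y)\sim\gamma_s$ with $|s|\le1$, and let $A$ be any further random variable. Given $A$, let $(X',Y')$ be a coupling of the conditional laws of $X$ and $Y$ that minimizes the expected inner product. Define

$$
\Delta(A)=ds-\mathbb E[X'\cdot Y'].
$$

**Lemma 1 (Slot entropy).** *For every $C$-accurate memory and every $s$, there is a random slot $A$ such that*

$$
\log K_r\ge I(A;Y|X)+\theta\Delta(A)-E,\qquad
\log K_w\ge I(A;X|Y)+\theta\Delta(A)-E,
$$

*where $E=6\beta/\sqrt d+\log C$. Moreover, $I(A;X|Y)\le\log K_w$ and $I(A;Y)\le\log N$.*

*Proof.* Let $q,k,q',k'$ be the normalizations of $X,Y,X',Y'$ to unit length. Given $(X,Y)$, choose $A=i$ with probability $r_i(q)w_i(k)/\langle r(q),w(k)\rangle$. Then

$$
\log K_r\ge H(A|X)=I(A;Y|X)+H(A|X,Y),
$$

and symmetrically for $K_w$. Together with $H(A)\le\log N$, this gives the last two claims. It remains to bound $H(A|X,Y)$ from below.

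By (1), $r_i$ and $w_i$ are bounded for every slot that can be chosen. The sum $\log r_A(q)+\log w_A(k)$ is integrable because $H(A|X,Y)$ is finite, so each term is integrable. Each term depends on only one conditional marginal. Therefore

$$
\begin{aligned}
H(A|X,Y)&=\mathbb E\log\langle r(q),w(k)\rangle-\mathbb E\log[r_A(q')w_A(k')]\\
&\ge\beta\,\mathbb E[q\cdot k-q'\cdot k']-\log C.
\end{aligned}
$$

Finally, $\mathbb E|q-X/\sqrt d|^2\le\mathbb E(|X|^2/d-1)^2=2/d$, and likewise for the other three vectors. By Cauchy–Schwarz, replacing the unit vectors by the Gaussian vectors divided by $\sqrt d$ changes each expected inner product by at most $2\sqrt{2/d}<3/\sqrt d$. ∎

### A.3 Hypercontractivity with a Transport Term

For a law $P$ on $\mathbb R^d\times\mathbb R^d$ with marginals $P_1,P_2$, write $D_i=D(P_i\|\gamma)$.

**Lemma 2 (Weighted hypercontractivity).** *Let $t_1,t_2>0$ and $T=t_1+t_2$. Then*

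$$
D(P\|\gamma_{e^{-T}})\ge\frac{D_1}{1+e^{-t_1}}+\frac{D_2}{1+e^{-t_2}}+\frac{W_2^2(P_1,P_2)}{4(\sinh t_1+\sinh t_2)}.
$$

*Proof.* Let $O_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\nabla\cdot\nabla-x\cdot\nabla$. Take bounded Lipschitz $\phi$ and $F$ with $\inf F>0$. Put

$$
z=e^{t-t_1},\qquad p=1+z,\qquad\phi_t=Q_{\sinh(t-t_1)+\sinh t_1}\phi,
$$

$$
f_t=O_t(Fe^{-\phi}),\qquad h_t=e^{\phi_t}f_t.
$$

We show that $\|h_t\|_{L^{p}(\gamma)}$ is nonincreasing on $[0,T]$.

The function $h_t$ is bounded above and away from zero, and its gradient is bounded. Its time derivative is $O(1+|x|)$, locally uniformly in $t>0$. These bounds justify the following computation for almost every $t$.

Let $\pi$ be the probability measure proportional to $h_t^p\gamma$. Let $g=\nabla\log h_t$ and $\zeta=\nabla\phi_t$. Differentiation gives

$$
\frac d{dt}\log\|h_t\|_p=\frac z{p^2}D(\pi\|\gamma)+\mathbb E_\pi\Big[\partial_t\phi_t+\frac{\mathcal Lf_t}{f_t}\Big].
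$$

Gross's inequality bounds the first term by $\frac z2\mathbb E_\pi|g|^2$. The Hopf–Lax equation gives $\partial_t\phi_t=-\frac{z+z^{-1}}2|\zeta|^2$. Integration by parts gives

$$
\mathbb E_\pi[\mathcal Lf_t/f_t]=-\mathbb E_\pi[(zg+\zeta)\cdot(g-\zeta)].
$$

Adding the three terms,

$$
\frac d{dt}\log\|h_t\|_p\le-\frac1{2z}\mathbb E_\pi\big|zg-(z-1)\zeta\big|^2\le0.
$$

At time $T$, the exponent conjugate to $p$ is $1+e^{-t_2}$. Hölder's inequality therefore yields, for $G\ge0$,

$$
\mathbb E_{\gamma_{e^{-T}}}\big[F(X)G(Y)e^{\phi_T(Y)-\phi(X)}\big]\le\|F\|_{1+e^{-t_1}}\|G\|_{1+e^{-t_2}}.
$$

Approximation and Fatou's lemma extend this to all $F\ge0$.

We may assume that the relative entropy in the statement is finite. Choose $F^{1+e^{-t_1}}=dP_1/d\gamma$ and $G^{1+e^{-t_2}}=dP_2/d\gamma$. Apply the variational formula, and take the supremum over $\phi$ by Kantorovich duality. ∎

Now let $W^2=\min\mathbb E|X'+Y'|^2$, where the minimum is over couplings of $P_1$ and $P_2$.

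**Lemma 3 (Sharp slot inequality).** *Let $\alpha_1,\alpha_2>0$ sum to one, and let $|\rho|<1$. Suppose $\mu_1=\alpha_1+\rho\alpha_2$ and $\mu_2=\alpha_2+\rho\alpha_1$ are positive. With $c=\alpha_1\alpha_2(1-\rho)/(1+\rho)$,*

$$
D(P\|\gamma_\rho)\ge\alpha_1D_1+\alpha_2D_2+\frac c2W^2.\tag{3}
$$

*Equality holds when $P$ is a translate of $\gamma_\rho$ by $(\mu_1z,\mu_2z)$, for any $z\in\mathbb R^d$.*

*Proof.* Call a triple $(\lambda_1,\lambda_2,c_0)$ *matched* if

$$
\lambda_i\mu_i+c_0(\mu_1+\mu_2)=\alpha_i\qquad(i=1,2).\tag{4}
$$

The triple $(\alpha_1,\alpha_2,c)$ is matched. So every matched triple satisfies

$$
\lambda_i-\alpha_i=(c-c_0)(\mu_1+\mu_2)/\mu_i.\tag{5}
$$

Talagrand's inequality, the triangle inequality and the symmetry of $\gamma$ give

$$
\tfrac12W^2\le\big(\sqrt{D_1}+\sqrt{D_2}\big)^2\le(\mu_1+\mu_2)\Big(\frac{D_1}{\mu_1}+\frac{D_2}{\mu_2}\Big).
$$

By (5), it suffices to prove $D(P\|\gamma_\rho)\ge\lambda_1D_1+\lambda_2D_2+\frac{c_0}2W^2$ for one matched triple with $c_0\le c$.

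*Case $\rho\ge0$.* Take $\lambda_i=\alpha_i/\mu_i\le1$ and $c_0=0$. Then $(\lambda_1^{-1}-1)(\lambda_2^{-1}-1)=\rho^2$. Nelson's inequality and the variational formula give the claim.

*Case $\rho=-e^{-T}<0$.* Choose $t_1,t_2>0$ with sum $T$ such that $\sinh t_i=h\mu_i$ for some $h>0$. Since $\alpha_1=(\mu_1-\rho\mu_2)/(1-\rho^2)$, we get $h\alpha_1=e^{t_1}/2$. Likewise $h\alpha_2=e^{t_2}/2$.

Lemma 2, with the second variable negated, proves the inequality for

$$
\lambda_i=\frac1{1+e^{-t_i}},\qquad c_0=\frac1{2(\sinh t_1+\sinh t_2)}.
$$

This triple is matched because $\lambda_i\sinh t_i+\frac12=e^{t_i}/2$. Also $\lambda_1+\lambda_2>1$, so (5) gives $c_0<c$.

*Equality.* For the stated translate,

$$
D(P\|\gamma_\rho)=\tfrac12(\alpha_1\mu_1+\alpha_2\mu_2)|z|^2,\qquad D_i=\tfrac12\mu_i^2|z|^2,\qquad W=(\mu_1+\mu_2)|z|.
$$

Multiply (4) for $(\alpha_1,\alpha_2,c)$ by $\mu_i$ and sum over $i$. ∎

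### A.4 Gaussian Addresses and the Hardest Similarity

Let $a,b>0$ satisfy $ab=\theta$. These will be the write and read concentrations. For $s\in[-1,1]$, define

$$
\tau_s=(V,u,v)=(1+a^2+b^2+2\theta s,\ b+as,\ a+bs).
$$

Then $V-u^2=1+a^2(1-s^2)$ and $V-v^2=1+b^2(1-s^2)$. Set

$$
g(V,u,v)=\frac{uv-\sqrt{(V-u^2)(V-v^2)}}V,\qquad L=s-g(\tau_s),
$$

$$
F_r=\tfrac12\log(V-u^2)+\theta L,\qquad F_w=\tfrac12\log(V-v^2)+\theta L,\qquad F_N=\tfrac12\log V+\theta L.
$$

For $|s|<1$, write $\sinh\xi=a\sqrt{1-s^2}$ and $\sinh\eta=b\sqrt{1-s^2}$. Put

$$
S=\sinh\xi\sinh\eta=\theta(1-s^2),\qquad B=\cosh(\xi+\eta).
$$

Expansion gives $sV-uv=s-S$ and $(s+\cosh(\xi-\eta))(B-s)=(1-s^2)V$. Hence $L=(s+\cosh(\xi-\eta))/V$, and

$$
\theta L=\frac S{B-s},\qquad F_r=\log\cosh\xi+\theta L,\qquad F_w=\log\cosh\eta+\theta L.\tag{6}
$$

**Lemma 4 (Hardest similarity).** *Fix $(x,y)\in\mathcal F_\theta$. For each $|s|<1$, choose the unique $a,b$ with $ab=\theta$ and $\cosh\xi/\cosh\eta=\cosh x/\cosh y$. Then $F_r\le R_r$ and $F_w\le R_w$. At $s_*=e^{-x-y}$, we have $(\xi,\eta)=(x,y)$ and $\theta L=\ell$.*

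*Proof.* The function $\Theta(\xi,\eta)=e^{\xi+\eta}/(2\coth\xi+2\coth\eta)$ increases strictly in both variables, and

$$
\theta(1-s^2)=S=\Theta(\xi,\eta)\big(1-e^{-2(\xi+\eta)}\big).\tag{7}
$$

Since $\Theta(x,y)=\theta$, the pair $(x,y)$ solves the defining equations at $s_*$. There $B-s=\sinh(x+y)$, so $\theta L=\ell$.

The difference $F_r-F_w$ is constant in $s$, so it remains to show that $s_*$ maximizes $F_w$. Let $h=\log\cosh\eta$ and $M=\coth^2\xi+\coth^2\eta$. Differentiating the constraints in $s$ gives $\xi'=h'\coth\xi$ and $\eta'=h'\coth\eta$. Hence

$$
\frac{S'}S=Mh'=-\frac{2s}{1-s^2},\qquad B'=\frac{(B^2-1)h'}S.
$$

Substituting into the derivative of (6),

$$
F_w'=\frac{1+s^2-2sB}{(B-s)^2}\cdot\frac{SM-2s}{M(1-s^2)}.
$$

The second factor is positive because $SM\ge2\cosh\xi\cosh\eta>2$. The first numerator equals $(e^{\xi+\eta}-s)(e^{-\xi-\eta}-s)$, which is positive for $s\le0$.

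For $s>0$, (7) shows that this numerator has the sign of $\Theta(\xi,\eta)-\theta$. Both $\xi$ and $\eta$ decrease on $(0,1)$, so this is the sign of $s_*-s$. ∎

### A.5 Proof of Theorem 1(a)

Take $s=s_*$, and take $a,b$ from Lemma 4. For $(X,Y)\sim\gamma_s$, define

$$
\Psi(A)=\alpha_1I(A;Y|X)+\alpha_2I(A;X|Y)+\theta\Delta(A).
$$

We compare the slot $A$ of Lemma 1 with the Gaussian address $U=bX+aY+G$, where $G\sim\gamma$ is independent of $(X,Y)$.

Given $U$, the pair $(X,Y)$ is Gaussian with mean $(uU/V,vU/V)$. Its coordinate variances and correlation are

$$
\sigma_1^2=\frac{\cosh^2x}V,\qquad\sigma_2^2=\frac{\cosh^2y}V,\qquad
\rho=\frac{s-S}{\cosh x\cosh y}=1-\tanh x-\tanh y.
$$

Thus $\Delta(U)=d(1+\rho)\sigma_1\sigma_2=dL$. Also $I(U;Y|X)=d\log\cosh x$ and $I(U;X|Y)=d\log\cosh y$. Therefore

$$
\Psi(U)=d(\alpha_1R_r+\alpha_2R_w).
$$

We now compute the parameters of Lemma 3. Since $\alpha_1=\tanh y/(1-\rho)$ and $\alpha_2=\tanh x/(1-\rho)$,

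$$
\mu_1=1-\tanh x>0,\qquad\mu_2=1-\tanh y>0,\qquad c=\frac\ell{1+\rho}=\theta\sigma_1\sigma_2.
$$

The identity $\sinh y+s\sinh x=e^{-x}\sinh(x+y)$ and its symmetric version show that $(u/\sigma_1,v/\sigma_2)$ is proportional to $(\mu_1,\mu_2)$.

Apply (3) to the conditional law of $(X/\sigma_1,Y/\sigma_2)$ given $A$, and average over $A$. Each averaged relative entropy is a mutual information plus a constant independent of $A$. The averaged transport term is $\theta\,\mathbb E[X'\cdot Y']$ plus such a constant. By the chain rule, the averaged difference between the two sides of (3) is $\Psi(A)-\Psi_0$, where $\Psi_0$ does not depend on $A$.

This difference is nonnegative, and it vanishes for $A=U$ by the equality case of Lemma 3. Hence $\Psi(A)\ge\Psi(U)$. Lemma 1 now gives (2). ∎

### A.6 Construction of Sparse Memories

We use the relative approximation theorem (Li et al., 2001; Har-Peled and Sharir, 2011) for intersections of at most four halfspaces in $\mathbb R^d$, a family of VC dimension $O(d)$. Let $P$ be a probability measure and $p,\varepsilon\in(0,1/2]$. With positive probability, an independent sample of size $O(d\log(1/p)/(\varepsilon^2p))$ has an empirical measure satisfying

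$$
|\widehat P(\Omega)-P(\Omega)|\le\varepsilon\max\{P(\Omega),p\}\tag{8}
$$

for every set $\Omega$ in the family.

**Lemma 5 (Cellwise sampling).** *Fix a continuous partition of unity $\chi_1,\dots,\chi_m$ on $[-1,1]$. Let $a_j,b_j>0$ be bounded as $d\to\infty$, with $a_jb_j=\theta$. If $m>1$, assume also that the $a_j$ are bounded away from zero. There are $(1+o(1))$-accurate memories with*

$$
\begin{aligned}
\log K_r&\le\max\{dF_r+O(a_j\sqrt{d\log d}+\log d)\},\\
\log K_w&\le\max\{dF_w+O(b_j\sqrt{d\log d}+\log d)\},\\
\log N&\le\max dF_N+o(d).
\end{aligned}
$$

*The maxima are over $j$ and $s\in\operatorname{supp}\chi_j$, with each $F$ evaluated at $(s,a_j,b_j)$.*

*Proof.* We treat each $j$ separately and omit that index.

**Step 1: An exact expansion.** Let $Z\sim\mathcal N(0,I_d/d)$. For a query and key with $q\cdot k=s$, put

$$
\tau(z)=(|z|^2,z\cdot q,z\cdot k),\qquad
\omega(V,u,v)=e^{d(bu+av-(a^2+b^2)/2)}.
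$$

A Gaussian shift gives, for every Borel $\psi\ge0$,

$$
\mathbb E[\omega(\tau(Z))\psi(\tau(Z))]=e^{\beta s}\,\mathbb E\,\psi(\tau(Z+bq+ak)).\tag{9}
$$

The vector $\tau(Z+bq+ak)$ has mean $\tau_s$ and variance $O(1/d)$. It therefore lies within $\delta=\sqrt{(\log d)/d}$ of $\tau_s$ with probability $1-o(1)$, uniformly in $q,k$.

Tile $\mathbb R^3$ by half-open cubes $\Gamma=I_0\times I_1\times I_2$ of side $d^{-2}$. Keep those within distance $\delta$ of $\{\tau_s:s\in\operatorname{supp}\chi\}$. The number $J$ of kept cubes, summed over $j$, is $O(d^6)$. For large $d$, both $V-u^2$ and $V-v^2$ exceed $1/2$ on these cubes.

Extend $\chi$ continuously by constants outside $[-1,1]$. Let $\omega_\Gamma$ and $\chi_\Gamma$ be the values of $\omega$ and $\chi((u-b)/a)$ at the center of $\Gamma$.

On a cube, $\omega$ varies by a factor $1+O(1/d)$. With probability $1-o(1)$, the shifted vector lies in a cube with $\chi_\Gamma=\chi(s)+o(1)$, and that cube is kept if $\chi(s)>0$. Hence (9) gives, uniformly in $q,k$,

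$$
\sum_{\Gamma\text{ kept}}\chi_\Gamma\omega_\Gamma\Pr[\tau(Z)\in\Gamma]=e^{\beta s}(\chi(s)+o(1)).\tag{10}
$$

Summing over $j$ gives $(1+o(1))e^{\beta s}$.

**Step 2: Sampling each cube.** Decomposing $q$ and $k$ along $z$ shows that $q\cdot k\ge g(\tau(z))$. So $\tau(z)\in\Gamma$ forces $s\ge g_\Gamma:=\inf_\Gamma g$.

Let $\pi_\Gamma=\Pr[|Z|^2\in I_0]$, and let $P_\Gamma$ be the law of $Z$ conditioned on this event. Apply (8) to $P_\Gamma$ with

$$
\varepsilon=1/d,\qquad p^{-1}=2+J\pi_\Gamma\omega_\Gamma e^{-\beta g_\Gamma}.
$$

Since $\log(1/p)=O(d)$, the sample has $n_\Gamma\le d^{O(1)}/p$ points. Each sampled point $z$ becomes a slot, with

$$
r_z(q)=\frac{\chi_\Gamma\omega_\Gamma\pi_\Gamma}{n_\Gamma}\mathbf 1[z\cdot q\in I_1],\qquad
w_z(k)=\mathbf 1[z\cdot k\in I_2].
$$

If $s<g_\Gamma$, both the overlap through these slots and the cube's term in (10) vanish. Otherwise (8) bounds their difference by $\varepsilon$ times that term plus $\varepsilon e^{\beta s}/J$. The total overlap is therefore $(1+o(1))e^{\beta s}$ for all pairs. Rescaling the reads gives (1).

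**Step 3: Counting accesses.** By (8), the number of this cube's slots written by a key is at most

$$
2n_\Gamma\big(P_\Gamma[z\cdot k\in I_2]+p\big)
\le d^{O(1)}\Big(1+\omega_\Gamma e^{-\beta g_\Gamma}\Pr[|Z|^2\in I_0,\ Z\cdot k\in I_2]\Big).
$$

The normal and chi-square densities, with Stirling's formula, bound the joint density of $(|Z|^2,Z\cdot k)$ on kept cubes by

$$
d^{O(1)}\exp\Big(-\frac d2\big(V-1-\log(V-v^2)\big)\Big).
$$

The count is thus at most $d^{O(1)}(1+e^{d\Phi})$, where the following function is evaluated at the cube's center:

$$
\Phi=bu+av-\frac{a^2+b^2}2-\frac{V-1-\log(V-v^2)}2-\theta g(V,u,v).
$$

At $\tau_s$, we have $\Phi=F_w\ge0$. The gradient there, in the order $(V,u,v)$, is

$$
\Big(\frac1{2(V-v^2)}-\frac12,\ \ b,\ \ a-\frac v{V-v^2}\Big)-\theta\nabla g=O(b).
$$

The Hessian is bounded nearby. So $\Phi\le F_w+O(b\delta+\delta^2)$ at the center, for some $s\in\operatorname{supp}\chi$. Summing over cubes proves the write bound, and the read bound is symmetric.

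For $N$, use $n_\Gamma\le d^{O(1)}/p$ and $\pi_\Gamma\le d^{O(1)}e^{-d(V-1-\log V)/2}$. The resulting exponent has bounded gradient and equals $F_N$ at $\tau_s$. ∎

### A.7 Proofs of Theorems 1(b) and 3

**Theorem 1(b).** At $s=\pm1$, we have $F_r=F_w=\theta(1+s)/V$, which tends to zero as $a\to\infty$. One fixed $a$ therefore gives $F_r<R_r$ and $F_w<R_w$ near both endpoints. On the remaining compact interval, Lemma 4 supplies bounded $a(s),b(s)$ with $F_r\le R_r$ and $F_w\le R_w$.

Given $\varepsilon>0$, each choice meets these bounds within $\varepsilon$ on a neighborhood of its $s$. Take a finite subcover and a subordinate partition of unity, and apply Lemma 5. Then let $\varepsilon\to0$ sufficiently slowly with $d$. The concentrations are bounded independently of $\varepsilon$, so $\log N=O(d)$. ∎

**Theorem 3.** The lower bound is (2) with $x=y$, since $\beta/\sqrt d=O(\sqrt\beta)$. For the upper bound, use Lemma 5 with $m=1$ and $a=b=\sqrt\theta$. Lemma 4 and continuity give $F_r=F_w\le R(\theta)$ on $[-1,1]$. ∎

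### A.8 Proof of Theorem 4

Here $\theta\to0$. For fixed $a$ and $b=\theta/a$, the quantity $L$ converges uniformly in $s$ to

$$
L_0(s,a)=\frac{s+\sqrt{1+a^2(1-s^2)}}{1+a^2}.
$$

For $\kappa-1<s\le1$, let $a_s=\sqrt{1-(s-\kappa)^2}/\kappa$. Direct substitution gives

$$
\sqrt{1+a_s^2(1-s^2)}=s+\frac{1-s^2}\kappa\le\frac1\kappa+\frac\kappa4,\qquad
L_0(s,a_s)=\kappa,\qquad1+a_s^2\le\nu(\kappa)^2.\tag{11}
$$

The last inequality is an equality at $s=\min(\kappa,1)$.

**Upper bounds.** Use $a_s$ when $s>\kappa-1$. For smaller $s$, take $a$ close to zero, noting that $L_0(s,0)=1+s\le\kappa$. For fixed $a$, uniformly in $s$,

$$
dF_w=\beta(L_0+o(1)),\qquad F_r\to\tfrac12\log(1+a^2(1-s^2)),\qquad F_N\to\tfrac12\log(1+a^2).
$$

The write error in Lemma 5 is $O(\beta\sqrt{(\log d)/d}+\log d)=o(\beta)$, and the other errors are $o(d)$. The finite-cover argument of Appendix A.7, together with (11), gives all three bounds at once.

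**Lower bound on reads.** Fix $x=\log(2/\kappa)$, and choose $y$ with $(x,y)\in\mathcal F_\theta$. As $\theta\to0$, we have $y\sim\ell=2\theta e^{-x-y}\sim\kappa\theta$. Hence $dR_w=\kappa\beta+o(\beta)$, and $\alpha_1$ is of order $\theta$.

Inequality (2) now gives $\alpha_1(\log K_r-dR_r)\ge-o(\beta)$. Therefore $\log K_r\ge d\log\cosh x-o(d)$, and $\cosh x=1/\kappa+\kappa/4$.

**Lower bound on slots.** Suppose $N\le(1+a^2)^{d/2}$ along a subsequence, for a fixed $a>0$. Apply Lemma 1 with $s=\min(\kappa,1)$. Define

$$
\sigma_2^2=\frac1{1+a^2},\qquad\sigma_1^2=1-s^2+s^2\sigma_2^2,\qquad\rho=\frac{s\sigma_2}{\sigma_1}.
$$

Put $\bar X=X/\sigma_1$ and $\bar Y=Y/\sigma_2$. Then $\bar X=\rho\bar Y+\sqrt{1-\rho^2}\,G$, with $G\sim\gamma$ independent of $Y$. If $s=1$, take $G$ independent of everything. By Lemma 1,

$$
\mathbb E\,D(P_{\bar Y|A}\|\gamma)=I(A;Y)+\frac d2\big(a^2-\log(1+a^2)\big)\le\frac{da^2}2,
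$$

$$
\mathbb E\,D(P_{G|A,Y}\|\gamma)=I(A;X|Y)=o(d).
$$

Apply Talagrand's inequality conditionally, using independent auxiliary randomness for the two couplings. We obtain $G_1\sim\gamma$ independent of $A$, and $G_2\sim\gamma$ independent of $(A,Y,G_1)$, with

$$
\|\bar Y-G_1\|_{L^2}\le a\sqrt d,\qquad\|G-G_2\|_{L^2}=o(\sqrt d).
$$

The vector $\rho G_1+\sqrt{1-\rho^2}\,G_2$ is standard Gaussian and independent of $A$. It lies within $\rho a\sqrt d+o(\sqrt d)$ of $\bar X$ in $L^2$. The triangle inequality for $W_2$, conditionally on $A$, and the symmetry of $\gamma$ give

$$
\mathbb E|X'/\sigma_1+Y'/\sigma_2|^2\le d(1+\rho)^2a^2+o(d).
$$

Expand the left side using

$$
\mathbb E|\bar X|^2=d(1+\rho^2a^2),\qquad\mathbb E|\bar Y|^2=d(1+a^2),\qquad\mathbb E[\bar X\cdot\bar Y]=d\rho(1+a^2).
$$

This yields

$$
\Delta(A)\ge d(1+\rho)\sigma_1\sigma_2-o(d)=dL_0(s,a)-o(d).
$$

Lemma 1 now forces $L_0(s,a)\le\kappa$. Since $s>0$, the function $L_0(s,\cdot)$ is strictly decreasing. Thus (11) gives $a\ge a_s$, and $1+a^2\ge\nu(\kappa)^2$. ∎

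### A.9 Proof of Theorem 2

Rescale the queries so that $\beta=1$. For $f_0\in L^2(\mathbb R^d)$, let $f_t$ solve the heat equation $\partial_tf_t=\nabla\cdot\nabla f_t$. Let $\phi_t=Q_t\phi$ with $\phi$ bounded and Lipschitz. Integration by parts gives

$$
\frac d{dt}\int e^{2\phi_t}f_t^2=-2\int e^{2\phi_t}|\nabla f_t+f_t\nabla\phi_t|^2\le0.
$$

Taking $t=1/2$, the integral operator with kernel

$$
e^{Q_{1/2}\phi(y)-\phi(q)-|q-y|^2/2}\tag{12}
$$

has $L^2$ norm at most $(2\pi)^{d/2}$.

Fix a slot whose sets $\mathcal Q_i=\{r_i>0\}$ and $\mathcal K_i=\{w_i>0\}$ are nonempty. Define

$$
\psi(y)=\log w_i(-y)+\tfrac12|y|^2\quad(y\in-\mathcal K_i),\qquad
\tilde\phi(q)=\sup_{y\in-\mathcal K_i}\big\{\psi(y)-\tfrac12|q-y|^2\big\}.
$$

By (1), $\psi$ is bounded above. So $\tilde\phi$ is locally Lipschitz and tends to $-\infty$ at infinity. Hence $\phi=\max\{\tilde\phi,\inf_{\mathcal Q_i}\tilde\phi\}$ is bounded and Lipschitz, and it equals $\tilde\phi$ on $\mathcal Q_i$.

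By construction, $Q_{1/2}\phi\ge\psi$ on $-\mathcal K_i$. By (1), $-\phi(q)\ge\log(r_i(q)/C)+|q|^2/2$ on $\mathcal Q_i$. Thus (12), at $y=-k$, dominates $r_i(q)w_i(k)e^{-q\cdot k}/C$. Testing the operator on indicator functions gives

$$
\iint r_i(q)w_i(k)e^{-q\cdot k}\,dq\,dk\le C(2\pi)^{d/2}\sqrt{\operatorname{vol}(\mathcal Q_i)\operatorname{vol}(\mathcal K_i)}.
$$

The widths imply $\sum_i\operatorname{vol}(\mathcal Q_i)\le K_r\operatorname{vol}(\mathcal Q)$ and $\sum_i\operatorname{vol}(\mathcal K_i)\le K_w\operatorname{vol}(\mathcal K)$. Sum over slots, and use the lower bound in (1) and Cauchy–Schwarz:

$$
\operatorname{vol}(\mathcal Q)\operatorname{vol}(\mathcal K)\le C(2\pi)^{d/2}\sqrt{K_rK_w\operatorname{vol}(\mathcal Q)\operatorname{vol}(\mathcal K)}.
$$

This is the claimed bound.

For sharpness, take both domains to be the unit ball and $\beta=\theta d$. The bound is then $(e\theta)^de^{o(d)}$. The maps

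$$
q\mapsto\big(q,\sqrt{1-|q|^2},0\big),\qquad k\mapsto\big(k,0,\sqrt{1-|k|^2}\big)
$$

preserve query–key inner products and land in $S^{d+1}$. Theorem 3 therefore gives memories with $K_rK_w\le e^{2dR(\theta)+o(d)}$. Since $2R(\theta)-\log(e\theta)\to0$ as $\theta\to\infty$, any constant smaller than $2\pi$ fails for large $\theta$ and $d$. ∎
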